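# Metric Facility Location with Rising Demands and Falling Costs: a ln ln k Approximation and Asymptotically Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mihail asked for an approximation algorithm for facility location when demands rise and costs fall according to a known forecast. We determine the best possible factor, up to lower order terms and assuming P ≠ NP, when the routing costs at each point in time are metric. Any number of units of equipment may be bought at a site, and $k$ denotes the largest capacity of a unit. We give a deterministic algorithm with factor $\ln\ln k-\ln\ln\ln k+O(1)$, independent of the horizon and of the size of the network. We prove that a factor $\ln\ln k-O(\ln\ln\ln k)$ is NP-hard. Both bounds also hold with $k$ replaced by the total demand, or by the largest factor by which a routing cost falls.

The technical obstacle is that clustering needs to treat small distances first, while time needs early demands to be treated first. We show that the conflict between these two orders amounts to a set cover problem with sets of size about $\ln k/\ln\ln k$. Conversely, hard set cover instances of this size can be encoded in a sequence of falling metrics.

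The method also handles metric routing costs that rise by a bounded factor. The version with at most one unit per site remains open.

## 1 Introduction: Facility Location with Time Parameters

A planner who expects more traffic and cheaper equipment must decide when to build as well as where. Mihail [12] modeled this decision by letting requirements and costs change over $T$ points in time, with the whole forecast known in advance. She proposed to compare the approximation factor of such a problem with that of its static version. For set cover she showed that time is free: Chvátal's factor $\mathcal H(k)$ for sets of size $k$ [3] remains achievable. She then formulated facility location over time and left its approximation open. We settle this question for metric routing costs.

Some assumption on the routing costs is needed for the question to differ from set cover. A unit of equipment, together with the demand it serves, is a set of size at most $k$. For arbitrary routing costs this view gives a factor $\mathcal H(k)$, and $\ln k-O(\ln\ln k)$ is NP-hard already for $T=1$ [17]. For metric costs the static problem has a factor 2 algorithm [11] and a lower bound of 1.463 [7]; see [8] for recent work attaining that bound without capacities. For metrics that fall over time, we know of no earlier bounds other than $\mathcal H(k)$ and this constant.

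Several neighboring models have been studied. Constant factors are known when the triangle inequality is imposed across different periods [18], for leasing in a fixed metric [15], and for changing metrics when facilities are paid for anew in each period [1]. When a facility is paid for once and the metric changes arbitrarily, Eisenstat, Mathieu and Schabanel [4] give logarithmic upper and lower bounds in a model with switching costs. Falling metrics turn out to lie strictly between the constant and the logarithmic cases.

Let $N$ be the total demand, and let $\Delta$ be the largest factor by which a routing cost falls over the horizon. For metric, non-increasing routing costs we prove the following bounds.

| Parameter | Factor achieved | NP-hard factor |
|---|---|---|
| capacity $k$ | $\ln\ln k-\ln\ln\ln k+O(1)$ | $\ln\ln k-O(\ln\ln\ln k)$ |
| total demand $N$ | $\ln\ln N-\ln\ln\ln N+O(1)$ | $\ln\ln N-O(\ln\ln\ln N)$ |
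| fall $\Delta$ | $\ln\ln \Delta-\ln\ln\ln \Delta+O(1)$ | $\ln\ln \Delta-O(\ln\ln\ln \Delta)$ |
| horizon $T$ | $\ln T+O(1)$ | $\ln T-O(\ln\ln T)$ |

One algorithm achieves all four factors, for arbitrary equipment prices and with demands written in binary. The hardness holds for every sufficiently large fixed bound on $k$, $\Delta$ or $T$. In terms of $N$ it holds without capacities and with demands written in unary. Thus a guarantee independent of the horizon exists, and it is exponentially smaller than $\mathcal H(k)$. Unless P = NP, however, the constant factor of the static problem is out of reach.

In Section 2 we define the problem and reduce it to an assignment problem. In Section 3 we give the algorithm. Its main step selects demands, called leaders, whose service suffices for the others and whose charges to any one purchase add up to $O(\ln k/\ln\ln k)$ times its price. In Section 4 we prove the hardness. In Section 5 we treat costs that may rise, and state what remains open.

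## 2 Reduction to an Assignment Problem

FACILITY LOCATION OVER TIME is defined as follows [12]. There are sites $i$, cities $j$ and times $1\le t\le T$. A unit of equipment at site $i$ has positive integer capacity $u(i)$, and costs $f(i,t)\ge0$ if bought at time $t$. City $j$ has integer demand $d(j,t)$, non-decreasing in $t$, with $d(j,0)=0$. A route carrying one unit of demand from $j$ to $i$ costs $c(i,j,t)\ge 0$ if set up at time $t$. Equipment and routes are permanent. The problem is:

$$
\begin{aligned}
\min\quad&\sum_{i,t}f(i,t)\,y(i,t)+\sum_{i,j,t}c(i,j,t)\,x(i,j,t)\\
\text{subject to}\quad&\sum_{t'\le t}\sum_i x(i,j,t')\ge d(j,t)&&\forall j,t\\
&\sum_{t'\le t}\sum_j x(i,j,t')\le u(i)\sum_{t'\le t}y(i,t')&&\forall i,t\\
&x(i,j,t),\ y(i,t)\in\mathbb N_0 .
\end{aligned}
$$

We assume that the routing costs are *metric* and *falling*:

$$c(i,j,t)\le c(i,j',t)+c(i',j',t)+c(i',j,t)\qquad\forall i,i',j,j',t, \tag{1}$$

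$$c(i,j,t')\le c(i,j,t)\qquad\forall i,j,\ t\le t'. \tag{2}$$

Let $N=\sum_j d(j,T)\ge1$. Surplus routes can be discarded, so we replace $u(i)$ by $\min\{u(i),N\}$. This also covers the case without capacities. Put $k=\max_i u(i)\le N$. Let $\Delta\ge1$ be least such that $c(i,j,t)\le\Delta\, c(i,j,t')$ for all $i,j$ and $t\le t'$, with $\Delta=\infty$ if there is no such number.

Let $\ell(z)$ be the least positive integer $s$ with $s^s\ge z$, and let $\ell(\infty)=\infty$. Thus $\ell(z)\sim\ln z/\ln\ln z$. The governing parameter is

$$\Lambda=\min\{T,\ \ell(k),\ \ell(\Delta)\}.$$

An *option* is a pair $o=(i,\tau)$. It has price $f_o=f(i,\tau)$, capacity $u_o=u(i)$ and purchase time $\tau$. For a set $O$ of options, write $f(O)=\sum_{o\in O}f_o$. A *request* is a pair $a=(j_a,t_a)$ whose weight $w_a=d(j_a,t_a)-d(j_a,t_a-1)$ is positive. Option $o=(i,\tau)$ is *available* to $a$ if $\tau\le t_a$. In that case define

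$$c_{oa}=\min_{\tau\le t\le t_a}c(i,j_a,t),\qquad \hat c_{oa}=c_{oa}+f_o/u_o .$$

Under (2) the minimum is attained at $t_a$; the general form is used in Section 5. Adding $f_o/u_o$ is the usual treatment of capacities that can be bought repeatedly [10, 11].

Consider the following linear program, with a variable $x_{oa}$ only when $o$ is available to $a$:

$$
\begin{aligned}
\min\quad&\sum_o f_oy_o+\sum_{o,a}w_ac_{oa}x_{oa}\\
\text{subject to}\quad&\sum_o x_{oa}=1\quad\forall a,\qquad \sum_a w_ax_{oa}\le u_oy_o\quad\forall o,\qquad 0\le x_{oa}\le y_o\quad\forall o,a .
\end{aligned}
$$

Fix an optimal solution $(x,y)$, of value LP, and put $r_a=\sum_o\hat c_{oa}x_{oa}$.

**Lemma 1.** *(a) $\mathrm{LP}\le\mathrm{OPT}$ and $\sum_a w_ar_a\le \mathrm{LP}$.*

*(b) Given a set $O$ of options and an available option $o(a)\in O$ for each request $a$, one can find in polynomial time a solution of cost at most $f(O)+\sum_a w_a\hat c_{o(a)a}$.*

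*Proof.* (a) Take an optimal solution without surplus routes. In each city, match routes to units of demand in chronological order. At each site, place the routes on the units of equipment in chronological order, $u(i)$ to a unit. By the constraints, each route is set up no earlier than its equipment and no later than its demand. Hence every unit of a request $a$ uses an available option $o$ and pays at least $c_{oa}$.

Let $y_o$ be the number of copies of $o$ bought, and let $x_{oa}$ be the fraction of $a$ placed on them. This is feasible for the linear program and costs at most OPT. The second inequality follows from the constraints $\sum_a w_ax_{oa}/u_o\le y_o$.

(b) If total weight $W$ is assigned to $o$, buy $\lceil W/u_o\rceil\le 1+W/u_o$ copies of it. Route each request $a$ at a time attaining $c_{o(a)a}$. ∎

If $r_a=0$, then $a$ has an available option with zero price and zero routing cost. We serve such requests for free, and assume from now on that $r_a>0$.

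## 3 A Factor $\ln\Lambda+O(1)$ Algorithm

The static rounding of Shmoys, Tardos and Aardal [16] draws a ball around each client. If two balls meet, the client with the larger ball may use a facility opened in the smaller one. Over time this can fail when the smaller ball belongs to the later request, for two reasons. The facility may be bought too late, and it may have been far away when the earlier request arrived.

We therefore allow chains of intersecting balls in which the radii grow while the times decrease. We bound the charge that such a chain places on one option. Random purchases with a clustering as fallback, in the manner of Chudak and Shmoys [2], then lose only the logarithm of this bound.

The algorithm has integer parameters $\lambda\ge2$, $\rho\ge 2$ and $L\ge1$, chosen so that

$$T\le L\quad\text{or}\quad k\le\rho^L\quad\text{or}\quad\Delta\le\rho^L. \tag{3}$$

Let $R_a$ be the integer power of $\rho$ with $\lambda r_a\le R_a<\rho\lambda r_a$. Define the *ball* of $a$ and its cheapest price by

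$$B_a=\{o:\ x_{oa}>0,\ \hat c_{oa}\le R_a\},\qquad p_a=\min_{o\in B_a}f_o .$$

By Markov's inequality,

$$\sum_{o\in B_a}y_o\ \ge\ \sum_{o\in B_a}x_{oa}\ \ge\ 1-1/\lambda\ \ge\ 1/2. \tag{4}$$

The algorithm labels each request as a *leader*, a *follower* or *sponsored*. Once the labels are fixed, define the potential of a set $O$ of options as

$$\Phi(O)=f(O)+\sum_{\substack{b\text{ leader}\\ B_b\cap O=\emptyset}}p_b+\sum_a w_a\min\{3R_a,\ \hat c(O,a)\}.$$

Here $\hat c(O,a)$ is the least $\hat c_{oa}$ over the options of $O$ available to $a$, and is $\infty$ if there are none. Let $\bar\Phi$ be the expectation of $\Phi(O)$ when each option $o$ is put in $O$ independently with probability $\min\{1,\lambda y_o\}$.

**LEADER ALGORITHM FOR FACILITY LOCATION OVER TIME**

1. Scan the requests $a$ by increasing $R_a$, breaking ties by increasing $t_a$. Apply the first rule that fits.
   - (i) If some leader $b$ has $t_b\le t_a$ and $B_b\cap B_a\neq\emptyset$, label $a$ a follower of $b$.
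   - (ii) For $o\in B_a$, let $P(o,a)$ be the set of current leaders $b$ with $o\in B_b$ and $\Delta R_b\le R_a$. If $\sum_{b\in P(o,a)}p_b>Lf_o$ for some $o\in B_a$, label $a$ sponsored and record $o_a=o$ and $P_a=P(o,a)$.
   - (iii) Otherwise label $a$ a leader.
2. Scan the sponsored requests $a$ by increasing purchase time of $o_a$. Accept $a$ if $P_a$ is disjoint from $P_{a'}$ for all previously accepted $a'$. Let $O_0=\{o_a: a\text{ accepted}\}$.
3. Find a set $O_1$ with $\Phi(O_1)\le\bar\Phi$.
4. For each leader $b$ with $B_b\cap O_1=\emptyset$, put a cheapest option of $B_b$ in $O_2$.
5. Assign each request to the available option of $O_0\cup O_1\cup O_2$ with least $\hat c$, and apply Lemma 1(b).

Rule (ii) and Step 2 are needed only for the bound in terms of $\Delta$. Step 2 is the pruning step of Jain and Vazirani [10], carried out in order of purchase time.

Step 3 uses the method of conditional expectations. For any independent inclusion probabilities, the expectation of each term of $\Phi$ can be computed exactly. For the term of request $a$ in the last sum, sort the options by $\hat c_{oa}$ and compute the probability that each is the first one present. So the algorithm is deterministic and runs in polynomial time.

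**Lemma 2.** *Every request $a$ satisfies $\hat c(O_0\cup O_1\cup O_2,\,a)\le3R_a$.*

*Proof.* For leaders this follows from Step 4. For the other requests we use the following consequence of (1). If $o=(i,\tau)$ is available to $a$, then for any option $o'=(i',\tau')$ and any request $b$,

$$c_{oa}\le c(i,j_b,t_a)+c(i',j_b,t_a)+c(i',j_a,t_a). \tag{5}$$

Suppose that $a$ follows $b$. Take $o\in B_b\cap(O_1\cup O_2)$ and $o'\in B_a\cap B_b$. Since $t_b\le t_a$, option $o$ is available to $a$. By (2), the three terms of (5) are at most $c_{ob}$, $c_{o'b}$ and $c_{o'a}$. Adding $f_o/u_o$ gives $\hat c_{oa}\le 2R_b+R_a$. Since $b$ was scanned before $a$, this is at most $3R_a$.

Suppose that $a$ is sponsored. The set $P_a$ is nonempty. By Step 2 there are an accepted request $a'$, possibly $a$ itself, and a leader $b\in P_a\cap P_{a'}$, such that $o_{a'}$ is bought no later than $o_a$. Put $o=o_{a'}\in O_0$ and $o'=o_a\in B_a$. Then $o$ is available to $a$, and both options lie in $B_b$.

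The costs of a route at any two times are within a factor $\Delta$. Hence the terms of (5) are at most $\Delta c_{ob}$, $\Delta c_{o'b}$ and $c_{o'a}$. Thus $\hat c_{oa}\le2\Delta R_b+R_a$, which is at most $3R_a$ because $b\in P_a$. ∎

**Lemma 3.** *The leaders satisfy $\sum_b p_b\le(4L+\rho\lambda)\,\mathrm{LP}$. Moreover $f(O_0)\le(4+\rho\lambda/L)\,\mathrm{LP}$.*

*Proof.* Call a leader $b$ *expensive* if $p_b>R_b$. Since $w_b\ge1$, the other leaders contribute at most $\sum_b\rho\lambda w_br_b\le\rho\lambda\,\mathrm{LP}$. We claim that every option $o$ satisfies

$$\sum_{b\text{ expensive}:\ o\in B_b}p_b\le 2Lf_o. \tag{6}$$

Let $b_1,\dots,b_h$ be all the leaders whose balls contain $o$, in the order of the scan. Each has $p_b\le f_o$. By rule (i), their times are strictly decreasing. By the tie-breaking rule, their radii are therefore strictly increasing, by a factor at least $\rho$ at each step. Now consider the three cases of (3).

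- If $T\le L$, then $h\le L$, because the times are distinct.
- If $k\le\rho^L$, then each expensive leader $b$ in the list satisfies
$$f_o/\rho^L\le f_o/u_o\le\hat c_{ob}\le R_b<p_b\le f_o.$$
The interval $[f_o/\rho^L,f_o)$ contains at most $L$ powers of $\rho$, so there are at most $L$ such leaders.
- If $\Delta\le\rho^L$ and $h>L$, then $b_1,\dots,b_{h-L}$ belonged to $P(o,b_h)$ when $b_h$ was scanned. Since $b_h$ was not sponsored, they contribute at most $Lf_o$. The last $L$ leaders contribute at most $Lf_o$ as well.

This proves (6). By (4) and (6),

$$\sum_{b\text{ expensive}}p_b\ \le\ 2\sum_o y_o\sum_{b\text{ expensive}:\ o\in B_b}p_b\ \le\ 4L\sum_o f_oy_o\ \le\ 4L\cdot\mathrm{LP}.$$

Finally, the sets $P_a$ of the accepted requests are disjoint, so rule (ii) gives $L\,f(O_0)\le\sum_b p_b$. ∎

**Theorem 4. Performance Guarantee.** *Under (1) and (2), FACILITY LOCATION OVER TIME has a deterministic polynomial time algorithm whose solution costs at most $(\ln\Lambda+18)\,\mathrm{LP}\le(\ln\Lambda+18)\,\mathrm{OPT}$.*

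*Proof.* By Lemmas 1(b) and 2, the LEADER ALGORITHM pays at most $f(O_0)+\Phi(O_1)\le f(O_0)+\bar\Phi$. We bound the three parts of $\bar\Phi$.

The expected price of the random set $O$ is at most $\lambda\,\mathrm{LP}$.

By (4), $O$ misses a given ball with probability at most $e^{-\lambda(1-1/\lambda)}=e^{1-\lambda}$. By Lemma 3, the second part is at most $e^{1-\lambda}(4L+\rho\lambda)\,\mathrm{LP}$.

For the third part fix a request $a$. Give each option with $x_{oa}>0$ an independent exponential clock of rate $x_{oa}$. This clock rings by time $\lambda$ with probability $1-e^{-\lambda x_{oa}}\le\min\{1,\lambda y_o\}$. So we may couple the clocks with $O$ in such a way that every option that rings by time $\lambda$ is in $O$. The first option to ring is $o$ with probability $x_{oa}$, and no option rings by time $\lambda$ with probability $e^{-\lambda}$. Hence

$$\mathbb E\min\{3R_a,\hat c(O,a)\}\le r_a+3R_ae^{-\lambda}\le(1+3\rho\lambda e^{-\lambda})\,r_a .$$

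Multiply by $w_a$, sum over $a$ using Lemma 1(a), and add the bound on $f(O_0)$. The total cost is at most LP times

$$\lambda+5+\rho\lambda/L+e^{-\lambda}(11L+6\rho\lambda). \tag{7}$$

Choose $L=2\Lambda$, $\rho=\lceil\sqrt\Lambda\rceil+1$ and $\lambda=\lceil\ln\Lambda\rceil+2$. Then $\rho^L\ge\Lambda^\Lambda$, so (3) holds. Also $\rho\lambda\le5\Lambda$. Indeed, the product is $4,9,12$ for $\Lambda=1,2,3$, and for $\Lambda\ge4$ we have $\rho\le2\sqrt\Lambda$ and $\lambda\le2.5\sqrt\Lambda$. So (7) is at most

$$(\ln\Lambda+3)+5+2.5+52e^{-2}<\ln\Lambda+18. \qquad ∎$$

Since $\ln\ell(z)=\ln\ln z-\ln\ln\ln z+O(1)$ and $k\le N$, this gives the four upper bounds of Section 1.

## 4 Reduction from Set Cover and a Factor $\ln\Lambda-O(\ln\ln\Lambda)$ Hardness

Call a set system *$T$-layered* if its elements are partitioned into $T$ layers, possibly empty, and every set has at most one element in each layer. We will present one layer at each point in time.

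Set cover was encoded in a changing metric in [4]. To make the metric fall, we shrink it geometrically and let the demand grow at the same rate, as in Fotakis's lower bound for on-line facility location [6]. The demand is then exponential in $T$, so we need hard set systems with very few layers.

Lemma 7 supplies them. It follows the reductions of Feige [5] and Moshkovitz [13], with parameters like those of Trevisan [17]. We give the proof because we need the layers, and because their number must be allowed to grow with the input.

A LABEL COVER instance is a bipartite multigraph with left vertices $V$, right vertices $Z$ and a set of labels for each vertex. Each edge $e=(v,z)$ has a map $\pi_e$ from the labels of $v$ to the labels of $z$. A labeling *satisfies* $e$ if $\pi_e$ sends the label of $v$ to the label of $z$. The *value* is the largest fraction of edges satisfied by one labeling.

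**Theorem 5. [Moshkovitz and Raz, 14].** *For every $\varepsilon=\varepsilon(n)>0$, a 3SAT formula of size $n$ can be reduced in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ to a LABEL COVER instance with at most $2^{\mathrm{poly}(1/\varepsilon)}$ labels per vertex. Its value is 1 if the formula is satisfiable, and at most $\varepsilon$ otherwise.*

We delete isolated vertices. If the maps are given as partial functions, we also delete every label on which some map is undefined. Whenever a label set becomes empty, or an element constructed below lies in no set, the formula is unsatisfiable and the reduction stops with that answer.

**Lemma 6.** *In Theorem 5 we may also require that all left degrees equal $D^2$ and all right degrees equal $D$, where $D$ is a power of 2 with $1/\varepsilon\le D\le\mathrm{poly}(1/\varepsilon)$.*

*Proof.* We use two transformations from [14]. Put $\eta=\varepsilon/3$. For a suitable $D$ as in the statement and every $m$, one can efficiently construct a $D$-regular bipartite multigraph with $m$ vertices on each side and the following property: sets of densities $\xi$ and $\zeta$ on opposite sides are joined by at most a fraction $\xi\zeta+\eta\sqrt{\xi\zeta}$ of the edges. This is the mixing lemma for a power of a constant degree expander; see [9].

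*Splitting.* Replace each right vertex $z$, of degree $m$, by $m$ copies. Place the expander between the edges at $z$ and these copies. An expander edge between $e=(v,z)$ and a copy becomes an edge from $v$ to that copy, with map $\pi_e$. Right degrees become $D$, left degrees are multiplied by $D$, and value 1 is preserved.

Given a labeling of the new instance, let $\xi_\sigma$ be the fraction of old edges at $z$ whose left label maps to $\sigma$. Let $\zeta_\sigma$ be the fraction of copies labeled $\sigma$. The satisfied fraction of the edges at these copies is at most

$$\sum_\sigma\left(\xi_\sigma\zeta_\sigma+\eta\sqrt{\xi_\sigma\zeta_\sigma}\right)\le\max_\sigma\xi_\sigma+\eta.$$

So the value grows by at most $\eta$.

*Swapping.* Suppose that all right degrees are $D$. A new label of a right vertex specifies, for each of its $D$ edges, a label of the other end, such that all $D$ labels have the same image. Exchange the two sides, and let the map of an edge read off the corresponding entry. Value 1 is preserved. The value does not grow, since replacing each tuple by its common image satisfies in the old instance every edge satisfied in the new one.

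Apply Theorem 5 with error $\eta$, and then split, swap and split. The degrees are as required, and the error is at most $3\eta=\varepsilon$. The number of labels is raised at most to the power $D$. ∎

**Lemma 7.** *There is a constant $\kappa$ with the following property. Let $\lambda\ge2$ be an integer and put $T_\lambda=\lfloor e^\lambda\lambda^\kappa\rfloor$. A 3SAT formula of size $n$ can be reduced in time $\mathrm{poly}(n)\,2^{\mathrm{poly}(\lambda)}$ to an integer $h$ and a $T_\lambda$-layered set system with at most $h$ elements per layer. If the formula is satisfiable, there is a cover by $h$ sets. Otherwise every cover has at least $(\lambda-1)h$ sets.*

*Proof.* Apply Lemma 6 with $\varepsilon=1/(4\lambda^9)$, and put $h=|V|$. Regard all right labels as members of one alphabet $\Sigma$ of size $2^{\mathrm{poly}(\lambda)}$.

*Tests.* Number the edges at each right vertex by the field $\mathbb F_D$, and fix distinct $\gamma_1,\dots,\gamma_\lambda\in\mathbb F_D$. A *test* is a triple $(z,\theta,\theta')\in Z\times\mathbb F_D^2$. It has $\lambda$ *slots*, and slot $q$ holds edge number $\theta+\gamma_q\theta'$ at $z$. In a uniformly random test, given $z$, any two slots hold independent uniform edges at $z$. By regularity, the left vertex in each slot is uniform in $V$.

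*A family of functions.* We construct a family $U$ of functions $g:\Sigma\to[\lambda]$ with the following property. For every partial function $\varphi$ from $\Sigma$ to $[\lambda]$ with domain of size at most $\lambda^2$, some $g\in U$ differs from $\varphi$ on its entire domain.

There are $2^{\mathrm{poly}(\lambda)}$ such $\varphi$. A random $g$ works for a given one with probability at least $(1-1/\lambda)^{\lambda^2}\ge e^{-\lambda-2}$. By conditional expectations we can repeatedly find a $g$ that works for at least this fraction of the remaining $\varphi$. This takes time $2^{\mathrm{poly}(\lambda)}$ and gives $|U|\le e^\lambda\,\mathrm{poly}(\lambda)$.

*The set system.* An element is a pair consisting of a test and a function $g\in U$. There is a set $S_{v\alpha}$ for each $v\in V$ and each label $\alpha$ of $v$. It contains an element if some slot $q$ of its test holds an edge $e$ at $v$ with $g(\pi_e(\alpha))=q$.

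A left vertex occurs in at most $D^4$ tests. So we can greedily color the tests with $\lambda D^4$ colors in such a way that tests of one color share no left vertex. Form one layer for each color and each $g\in U$. A set has at most one element in each layer, and a layer has at most $h$ elements. The number of layers is $\lambda D^4|U|$, which is at most $T_\lambda$ for a suitable $\kappa$.

*Satisfiable formulas.* Take the $h$ sets given by a labeling that satisfies all edges. All slots of a test map to the same label $\sigma$. The element formed by this test and $g$ is covered through slot $g(\sigma)$.

*Unsatisfiable formulas.* Fix a cover. Let $A_v$ be the list of labels $\alpha$ for which it contains $S_{v\alpha}$, and let $\mu$ be the average size of these lists. We must show $\mu\ge\lambda-1$, so assume $\mu\le\lambda$. Call a list *short* if its size is at most $2\lambda^3$. By Markov's inequality, a random test has a slot whose list is not short with probability at most $1/(2\lambda)$.

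The *image* of a slot holding $e=(v,z)$ is $\pi_e(A_v)$. Fix two slots, and let $\delta$ be the probability that their lists are short and their images meet. Draw two independent labelings of $V$, each giving $v$ a uniform label from $A_v$, or an arbitrary label if $A_v$ is empty. Use the first labeling in the first slot and the second labeling in the second slot. The two resulting right labels agree with probability at least $\delta/(4\lambda^6)$.

On the other hand, fix the two labelings and $z$. The two edges are independent. So the probability of agreement is at most the largest fraction of edges at $z$ that the first labeling maps to a single label. The average of this fraction over $z$ is at most $\varepsilon$. Hence $\delta\le4\lambda^6\varepsilon=\lambda^{-3}$.

There are fewer than $\lambda^2/2$ pairs of slots. So with probability at least $1-1/\lambda$, the images of all slots are pairwise disjoint. For such a test, let $\varphi$ send every label in the image of slot $q$ to $q$. All elements of the test are covered, so every $g\in U$ agrees with $\varphi$ somewhere. The domain of $\varphi$ therefore has more than $\lambda^2$ labels, and the lists in the slots have total size more than $\lambda^2$. Taking expectations gives $\lambda\mu\ge(1-1/\lambda)\lambda^2$, that is, $\mu\ge\lambda-1$. ∎

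**Theorem 8. Hardness.** *There is a constant $K$ such that, under (1) and (2), it is NP-hard to approximate FACILITY LOCATION OVER TIME within the following factors:*

*(a) $\ln s-K\ln\ln s$, for every sufficiently large fixed integer $s$, on instances that satisfy all of $T\le s$, $k\le s^s$ and $\Delta\le s^s$;*

*(b) $\ln\ln N-K\ln\ln\ln N$, on instances without capacities and with demands written in unary.*

*Both statements hold when all equipment prices are 1 and the metric at each time is an ultrametric with at most two nonzero distances.*

*Proof.* Take the set system of Lemma 7, and put $T=T_\lambda$ and $M=\lambda T$. The sites are the sets, with price 1 at all times and capacity $M^T$. The cities are the elements. An element of layer $t$ has demand 0 before time $t$, and demand $M^{t-1}$ from time $t$ on.

At time $t$, each element of layer $t$ forms a *block* together with the sets that contain it. These blocks are disjoint because the system is layered. Every other site or city is a block by itself. Two distinct points are at distance $M^{-t}$ if they share a block, and at distance $M^{1-t}$ otherwise.

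This is an ultrametric, so (1) holds. Distances between distinct points are at least $M^{-t}$ at time $t$ and at most $M^{-t}$ at time $t+1$, so (2) holds. Also $\Delta\le M^T$.

Suppose that there is a cover by $h$ sets. Buy one unit at each of them at time 1. When the demand of an element arrives, route it to a chosen set that contains it. A site serves at most one element per layer, so its load is at most $\sum_t M^{t-1}\le M^T$. Each of the at most $hT$ elements pays $1/M$. The total cost is at most $h(1+1/\lambda)$.

Conversely, take any solution, and consider the sites at which it buys equipment. Suppose that an element of layer $t$ lies in none of these sets. It needs $M^{t-1}$ routes by time $t$, and each costs at least $M^{1-t}$. So it pays at least 1. Adding one set for each such element produces a cover whose size is at most the cost of the solution. For an unsatisfiable formula the cost is therefore at least $(\lambda-1)h$.

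The ratio between the two cases is at least

$$\frac{\lambda-1}{1+1/\lambda}>\lambda-2 .$$

Both estimates remain valid if the capacities are removed.

For (a), choose the largest $\lambda$ with $2T_\lambda\le s$. Then $M^T\le T^{2T}\le s^s$ and $\lambda\ge\ln s-O(\ln\ln s)$.

For (b), make the same choice with $s=\ell(n)-1$. Then $\lambda=O(\ln\ln n)$, so the reduction takes polynomial time, and $M^T\le n$. Replace the set system by $n$ disjoint copies, and $h$ by $nh$, so that $n\le N\le\mathrm{poly}(n)$. The demands can now be written in unary. Also $\ln\ln N=\ln\ln n+O(1)$, which gives $\lambda-2\ge\ln\ln N-O(\ln\ln\ln N)$. ∎

The lower bounds of Section 1 follow from (b), and from (a) with $s=\ell(k)-1$, $s=\ell(\Delta)-1$ and $s=T$.

## 5 Rising Costs and Hard Capacities

A forecast may include rises as well as falls. Replace (2) by

$$c(i,j,t)/\Delta\ \le\ c(i,j,t')\ \le\ \beta\,c(i,j,t)\qquad\forall i,j,\ t\le t', \tag{8}$$

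where $1\le\beta\le\Delta$. The next theorem shows that rises are exponentially more harmful than falls: $\beta$ enters the factor through one logarithm, and $\Delta$ through two.

**Theorem 9.** *Fix $1\le\beta\le\Delta$ such that $\Gamma=\beta+\ln\Delta$ is sufficiently large. Under (1) and (8), FACILITY LOCATION OVER TIME has a deterministic polynomial time algorithm with factor $\ln\Gamma+\ln\ln\Gamma+O(1)$, and a factor $\ln\Gamma-O(\ln\ln\Gamma)$ is NP-hard.*

*Proof.* Lemmas 1 and 3 do not use (2). In Lemma 2, the terms of (5) for a follower are now at most $\beta c_{ob}$, $\beta c_{o'b}$ and $\beta c_{o'a}$. For a sponsored request they are at most $\Delta c_{ob}$, $\Delta c_{o'b}$ and $\beta c_{o'a}$. So Lemma 2 holds with $3\beta R_a$ in place of $3R_a$. With the same change in $\Phi$, the factor (7) becomes

$$\lambda+5+\rho\lambda/L+e^{-\lambda}(11L+6\beta\rho\lambda).$$

Take $\rho=2$, $L=\lceil2\Gamma\rceil$ and $\lambda=\lceil\ln\Gamma+\ln\ln\Gamma\rceil$. Then $\Delta\le\rho^L$, and the factor is $\lambda+O(1)$.

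If $\ln\Delta\ge\Gamma/2$, the hardness follows from Theorem 8(a). Otherwise $\beta\ge\Gamma/2$. Choose the largest $\lambda$ with $M=\lambda T_\lambda\le\beta$. In the construction of Theorem 8, let each element have demand 1 from the time of its layer on. At every time, use distance $1/M$ within blocks and distance 1 between blocks. Then (1) and (8) hold.

As before, an element pays $1/M$ to reach a set that contains it at the time of its layer, and pays 1 to reach any other set at any time. So the gap is again more than $\lambda-2$, and $\lambda\ge\ln\beta-O(\ln\ln\beta)$. ∎

Two questions remain. The first is the coefficient of the second order term. Under (1) and (2), and assuming P ≠ NP, Theorems 4 and 8 place the best factor at $\ln\ln k-\Theta(\ln\ln\ln k)$. The slack is of the same kind as that between the bounds of Chvátal [3] and Trevisan [17] for sets of size $\Lambda$.

The second concerns hard capacities, where at most one unit may ever be bought at a site. Theorem 8 applies unchanged, because its cheap solutions buy at most one unit per site. Lemma 1(b) does not apply, and we do not know whether a doubly logarithmic factor is achievable in that model.
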